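# Search Directions without Phantom Approximations in $C(B)$ and $L^1$

Claude

*Autonomous unpublished manuscript*

Let $U$ be an $n$-dimensional subspace of a real normed space, $n\ge2$. Call $D\subset U$ a test set if every approximant from $U$ that cannot be improved along a direction in $D$ is a best approximant. Pinkus and Wulbert determined which bases are test sets in $L^1$ for a nonatomic measure. We determine all test sets, finite or infinite, in that setting and in $C(B)$. We then answer their question about the number $m(d,n)$ of directions needed for the worst $n$-dimensional subspace of $l_1^d$. It always lies between $\binom d{n-1}^{1/2}$ and $\binom d{n-1}$, and it has order $d^k$ in fixed codimension $k\ge1$. It equals $\binom d{n-1}$ whenever $d\ge Cn$, for an absolute constant $C$.

## 1. Introduction

One way to approximate an element $f$ of a real normed space $X$ from an $n$-dimensional subspace $U$ is to fix a set of directions $D\subset U$ and repeatedly minimize the error along one of them. If the norm is not smooth, this process can stop at a point which is not a best approximant. Pinkus and Wulbert [14] call such a point a *phantom approximation*. We ask which sets $D$ exclude phantom approximations for every $f$, and how small they can be. We call them *test sets*, and we assume $n\ge2$ throughout.

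The main result of [14] (Proposition 5.1 and Theorems 5.2 and 5.3) concerns the $L^1$-norm with a nonatomic measure. It says that a basis of $U$ is a test set exactly when its members have disjoint supports. Sets of more than $n$ directions are not treated there for this norm. In Section 4 we remove all restrictions on $D$. We associate with $U$ a family of *elementary* functions, and prove that $D$ is a test set if and only if every elementary function is a limit of multiples of members of $D$. Consequently a finite test set exists only if the underlying space splits into finitely many pieces on each of which $U$ has dimension at most one. There is none, for instance, for polynomials on an interval. So the unbounded number of directions in Marti's method [10], as described in [14], cannot be replaced by a fixed finite list. Section 3 gives the simpler analogue for $C(B)$, where [14] settled the case of at most $2^{n-1}$ directions.

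In $l_1^d$ finite test sets always exist. Let $m(d,n)$ be the least $m$ such that every $n$-dimensional subspace has a test set with at most $m$ members. Pinkus and Wulbert proved that $m(n+1,n)=n$. They closed their paper by asking for a reasonable general bound, with a view to an alternative to the simplex method. In Sections 5 and 6 we show that
$$\binom d{n-1}^{1/2}\le m(d,n)\le\binom d{n-1}.$$
In particular $m(2n,n)$ grows exponentially. Moreover, there are absolute constants $1<c<C$ such that
$$m(d,n)=\binom d{n-1}\qquad\text{for } d\ge Cn,$$
while this equality fails for $n<d\le cn$. For fixed $k\ge1$, the order of $m(n+k,n)$ is $n^k$.

The sufficiency statements rest on known ideas. Rockafellar [15] showed that every vector in a subspace of $\mathbb R^d$ is a sign-compatible sum of vectors of minimal support. This gives the upper bound $\binom d{n-1}$. Such decompositions underlie the test sets of Graver [7] and the geometric convergence of greedy augmentation; see Hemmecke, Onn and Weismantel [8] and De Loera, Hemmecke and Lee [4]. Conditions under which coordinate directions suffice for nonsmooth problems appear in Tseng [16], Dlask and Werner [5], and, for least absolute deviations, Naik and Kundu [12]. Our main contribution is necessity, for a single fixed norm and with completely arbitrary directions. We know of no earlier lower bound for $m(d,n)$ other than $n$.

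## 2. Stationary Points

Let $D\subset U\setminus\{0\}$ be nonempty. Write $\pm D=D\cup(-D)$, $\mathbb RD=\{tv:t\in\mathbb R,\ v\in D\}$, and $E(f)=\min_{u\in U}\|f-u\|$.

**Definition.** A point $u^*\in U$ is *stationary* for $f$ if $\|f-u^*\|\le\|f-u^*-w\|$ for all $w\in\mathbb RD$. The set $D$ is a *test set* if, for every $f\in X$, each stationary point is a best approximant from $U$. The least size of a finite test set is denoted by $m(U)$, with $m(U)=\infty$ if there is none.

By translation it is enough to consider $u^*=0$. A test set spans $U$. Otherwise we could take $f\in U\setminus\operatorname{span}D$, and its best approximant from $\operatorname{span}D$ would be a phantom approximation. Hence $m(U)\ge n$.

For finite $D$, two algorithms are considered in [14]. The *cyclic* algorithm searches along the members of $D$ in turn. The *greedy* algorithm searches along all of them at each step and keeps the best result. Cluster points of the greedy algorithm are stationary [14, Proposition 2.5], but those of the cyclic algorithm need not be. Our negative results apply to both algorithms. We assert convergence only for the greedy one.

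## 3. The Space $C(B)$

Let $B$ be a compact Hausdorff space and $U\subset C(B)$, with the uniform norm. For each $x$ at which some member of $U$ is nonzero, let $H_x$ be the hyperplane $\{u\in U:u(x)=0\}$. The *chambers* of a finite family of hyperplanes are the components of the complement of their union.

**Theorem 3.1.** *The set $D$ is a test set if and only if, whenever $u\in U$ and $0<\varepsilon\le\|u\|$, some $v\in\pm D$ satisfies $uv>0$ on $\{|u|\ge\varepsilon\}$.*

*A finite test set exists if and only if there are finitely many distinct $H_x$. In that case $D$ is a test set exactly when $\pm D$ meets every chamber, and $m(U)$ is half the number of chambers.*

*Proof.* We use Kolmogorov's criterion. For $f\ne0$, we have $\|f-tu\|<\|f\|$ for some $t>0$ if and only if $uf>0$ on the compact set $\operatorname{crit}f=\{|f|=\|f\|\}$.

If $uf>0$ on $\operatorname{crit}f$, then $\operatorname{crit}f\subset\{|u|\ge\varepsilon\}$ for some $\varepsilon>0$. The stated condition then gives $v\in\pm D$ with $vf>0$ on $\operatorname{crit}f$, so $D$ is a test set. Conversely, given $u$ and $\varepsilon$, let $f=\max(-\varepsilon,\min(u,\varepsilon))$. Then $\operatorname{crit}f=\{|u|\ge\varepsilon\}$ and $uf>0$ there. So $0$ is not a best approximant, and a test set supplies the required $v$.

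It follows that if $D$ is a test set, then $\pm D$ meets every chamber of every finite subfamily of the $H_x$. Since $r$ distinct hyperplanes have more than $r$ chambers, a finite test set allows only finitely many $H_x$. Finally, suppose that there are finitely many $H_x$ and that $\pm D$ meets every chamber. Each $u$ lies in the closure of a chamber, and any $v$ in that chamber satisfies $uv>0$ wherever $u\neq0$. ∎

*Remark.* The evaluation functionals span $U^*$. So there are at least $2^n$ chambers, with equality exactly when there are $n$ hyperplanes. This gives Propositions 4.1 and 4.2 of [14].

## 4. The $L^1$-Norm

Let $\nu$ be a $\sigma$-finite measure on $B$, and let $U\subset L^1(B,\nu)$. Put
$$\Delta_f(u)=\int_B u\operatorname{sgn}f\,d\nu-\int_{\{f=0\}}|u|\,d\nu .$$
The right derivative of the convex function $t\mapsto\|f-tu\|_1$ at $0$ is $-\Delta_f(u)$. Thus $0$ is stationary for $f$ if and only if $\Delta_f\le0$ on $\pm D$. It is a best approximant if and only if $\Delta_f\le0$ on $U$.

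Fix a basis $v_1,\dots,v_n$ of $U$, and write
$$a(x)=(v_1(x),\dots,v_n(x)),\qquad u_\xi(x)=\langle a(x),\xi\rangle\quad(\xi\in\mathbb R^n).$$
The Euclidean norm is denoted by $|\cdot|$. Let $S$ consist of the unit vectors $e$ for which
$$G(e,\varepsilon)=\{x:\ a(x)\ne0,\ \operatorname{dist}(a(x)/|a(x)|,\{e,-e\})<\varepsilon\}$$
has positive measure for every $\varepsilon>0$. Then $a/|a|\in S$ almost everywhere on $\{a\ne0\}$, and so $S$ spans $\mathbb R^n$.

**Definition.** A nonzero function $u_\xi$ is *elementary* if $\xi$ is orthogonal to $n-1$ linearly independent members of $S$. The set of elementary functions is denoted by $\mathcal E$. An *elementary line* is the span of one of them.

This notion does not depend on the basis. When $S$ is finite, the elementary functions are the nonzero members of $U$ of minimal support. We first extend the decomposition of [15] by a limiting argument.

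**Lemma 4.1.** *Every $u\in U$ is a sum $w_1+\dots+w_n$ with $w_j\in\overline{\mathcal E}$ and $|u|=\sum_j|w_j|$ almost everywhere.*

*Proof.* Let $u=u_\xi$. Choose finite sets $S_1\subset S_2\subset\cdots\subset S$ such that $S_1$ spans $\mathbb R^n$ and their union is dense in $S$. For each $e\in S$ choose $\sigma_e=\pm1$ with $\sigma_e\langle e,\xi\rangle\ge0$. The cone
$$\{\zeta:\ \sigma_e\langle e,\zeta\rangle\ge0\text{ for all }e\in S_l\}$$
is pointed and polyhedral, and it contains $\xi$. Each of its extreme rays is orthogonal to $n-1$ independent members of $S_l$. By Carathéodory's theorem, $\xi=\zeta_1^l+\dots+\zeta_n^l$, where each summand is zero or lies on an extreme ray. Hence
$$|\langle e,\xi\rangle|=\sum_j|\langle e,\zeta_j^l\rangle|,\qquad e\in S_l .$$
The cases $e\in S_1$ show that the $\zeta_j^l$ are bounded. Along a subsequence they converge to vectors $\zeta_j$, which satisfy the same identity for all $e\in S$. Take $w_j=u_{\zeta_j}$. ∎

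The next argument is the usual one for greedy augmentation [4, 8].

**Proposition 4.2.** *If $\mathcal E\subset\overline{\mathbb RD}$, then every $f\in L^1(B,\nu)$ satisfies*
$$\inf_{w\in\mathbb RD}\|f-w\|_1-E(f)\le\Big(1-\frac1n\Big)\big(\|f\|_1-E(f)\big).\tag{1}$$
*In particular, $D$ is a test set.*

*Proof.* Decompose a best approximant $u$ as in Lemma 4.1. For real $y$, the function $h(t)=|y-t|-|y|$ is convex and vanishes at $0$. So $\sum h(t_j)\le h(\sum t_j)$ whenever the $t_j$ have a common sign. Taking $y=f(x)$, $t_j=w_j(x)$ and integrating, we get
$$\sum_{j=1}^n\big(\|f-w_j\|_1-\|f\|_1\big)\le E(f)-\|f\|_1 .$$
Some term on the left is at most $1/n$ times the right side. Since $w_j\in\overline{\mathbb RD}$, this gives (1). ∎

For nonatomic measures the converse holds, even if only continuous $f$ are allowed. Let $C_1(B,\nu)$ denote $C(B)$ with the norm $\|\cdot\|_1$, where $B$ is compact Hausdorff and $\nu$ is a finite regular Borel measure with support $B$.

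**Theorem 4.3.** *Let $\nu$ be nonatomic, and let $X$ be $L^1(B,\nu)$ or $C_1(B,\nu)$. For an $n$-dimensional subspace $U\subset X$ and any nonempty $D\subset U\setminus\{0\}$, the following are equivalent.*

(a) *$D$ is a test set.*

(b) *$\mathcal E\subset\overline{\mathbb RD}$.*

(c) *Inequality (1) holds for every $f\in X$.*

*If they fail, there is an $f\in X$ with $E(f)<\|f\|_1<\|f-w\|_1$ for every nonzero $w\in\overline{\mathbb RD}$.*

*Proof.* We already have (b)⇒(c)⇒(a). Suppose that (b) fails. We construct the $f$ of the last assertion, which shows that (a) fails.

Take an elementary $u_{\xi_0}\notin\overline{\mathbb RD}$ with $|\xi_0|=1$, and a basis $e_1,\dots,e_{n-1}\in S$ of $\xi_0^\perp$. Put
$$\Gamma=\{\xi:|\xi|=1,\ u_\xi\in\overline{\mathbb RD}\},\qquad q(\xi)=\sum_{j=1}^{n-1}|\langle e_j,\xi\rangle| .$$
The set $\Gamma$ is compact and symmetric, and $q$ vanishes on the unit sphere only at $\pm\xi_0$. So $q\ge4\delta$ on $\Gamma$ for some $\delta>0$.

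Choose $0<\varepsilon<\delta/n$ so small that the sets $G(e_j,\varepsilon)$ are disjoint. Since $\nu$ is nonatomic, for every small $\tau>0$ there are sets $Z_j\subset G(e_j,\varepsilon)$ with $\int_{Z_j}|a|\,d\nu=\tau$. Their union $Z$ satisfies
$$\Big|\int_Z|u_\xi|\,d\nu-\tau q(\xi)\Big|\le\delta\tau,\qquad|\xi|=1.\tag{2}$$

We now use Liapunov's theorem, as in [14], to prescribe the signs of $f$ off $Z$. By that theorem the set
$$\Big\{\int_{B\setminus Z}h\,a\,d\nu:\ h\text{ measurable},\ |h|=1\Big\}$$
is compact and convex. Its support function at a unit vector $\xi$ is
$$\int_{B\setminus Z}|u_\xi|\,d\nu\ge\min_{|\zeta|=1}\|u_\zeta\|_1-n\tau ,$$
which exceeds $2\delta\tau$ when $\tau$ is small. Fix such a $\tau$. Then some $h$ with $|h|=1$ satisfies $\int_{B\setminus Z}ha\,d\nu=2\delta\tau\xi_0$. Let $f=h|a|$ off $Z$ and $f=0$ on $Z$. We have
$$\Delta_f(u_\xi)=2\delta\tau\langle\xi_0,\xi\rangle-\int_Z|u_\xi|\,d\nu ,$$
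so (2) gives
$$\Delta_f(u_{\xi_0})\ge\delta\tau,\qquad\Delta_f(u_\xi)\le-\delta\tau\quad(\xi\in\Gamma).\tag{3}$$
By convexity, $f$ has the required properties when $X=L^1(B,\nu)$.

Now let $X=C_1(B,\nu)$. By regularity, there are compact subsets of $\{f>0\}$, $\{f<0\}$ and $\{f=0\}$ whose union has a complement $R$ with $\int_R|a|\,d\nu<\delta\tau/2$. Let $g$ be continuous and equal to $1$, $-1$ and $0$ on these three sets. For unit vectors $\xi$,
$$|\Delta_g(u_\xi)-\Delta_f(u_\xi)|\le2\int_R|a|\,d\nu<\delta\tau .$$
By (3), $\Delta_g(u_{\xi_0})>0$ and $\Delta_g(u_\xi)<0$ on $\Gamma$. So $g$ serves in place of $f$. ∎

*Remark.* For finite $D$ and nonatomic $\nu$ there are thus only two possibilities. Either, for every $f$, each greedy step multiplies the excess error by at most $1-1/n$. Or there is an $f$ for which no algorithm using exact searches along $D$ can leave the nonoptimal point $0$, however it breaks ties. The factor $1-1/n$ is attained when $D$ consists of $n$ disjointly supported functions of norm one and $f$ is their sum.

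**Corollary 4.4.** *Under the assumptions of Theorem 4.3 the following hold.*

(a) *A finite set is a test set if and only if it meets every elementary line.*

(b) *$m(U)<\infty$ if and only if $B$ has a finite measurable partition on each part of which $U$ has dimension at most one.*

(c) *(Pinkus and Wulbert.) A basis is a test set if and only if its members have disjoint supports, up to null sets.*

*Proof.* Part (a) holds because $\mathbb RD$ is closed when $D$ is finite.

The partition in (b) exists exactly when $S$ is finite, and then there are finitely many elementary lines. For the converse, extend any $e\in S$ to a basis of $\mathbb R^n$ contained in $S$. The vectors of the dual basis define elementary functions, and $n-1$ of them determine $e$ up to sign. So $S$ is finite if there are finitely many elementary lines.

For (c), use the given basis to define $a$. By (a), it is a test set exactly when every $\xi$ defining an elementary function lies on a coordinate axis. By the preceding paragraph, this is equivalent to $S$ lying on the coordinate axes. That in turn says that the supports are disjoint. ∎

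**Example.** Let $U$ be the polynomials of degree less than $n$ on $[0,1]$, with Lebesgue measure. The elementary functions are the nonzero polynomials with $n-1$ distinct zeros in $[0,1]$. A set $D$ is a test set exactly when each of these is a limit of multiples of members of $D$.

*Remark.* Theorem 4.3 also covers minimization over subspaces $U_1,\dots,U_r$ of $U$ in place of lines. Taking $D=\bigcup U_i\setminus\{0\}$, we see that phantom approximations are absent if and only if every elementary function belongs to some $U_i$.

## 5. The Space $l_1^d$

Now let $\nu$ be counting measure on $\{1,\dots,d\}$. Write $a_i=a(i)$, and let $u_i$ denote the $i$th coordinate of $u$. Each elementary line is determined by $n-1$ of the $a_i$, so Proposition 4.2 gives $m(U)\le\binom d{n-1}$. But elementary directions are no longer indispensable. The hyperplane $\sum u_i=0$ has $\binom d2$ elementary lines, while $d-1$ directions suffice by [14, Proposition 5.7]. The next theorem measures how large such savings can be.

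**Theorem 5.1.** *Let $2\le n\le d$ and $k=d-n$.*

(a) *We have*
$$\binom d{n-1}^{1/2}\le\binom{\lfloor(d+n)/2\rfloor}{n-1}\le m(d,n)\le\binom d{n-1}.$$

(b) *If $k\ge1$, then*
$$\Big\lfloor\frac{d-1}k\Big\rfloor^k\le m(d,n)\le\sum_{j=1}^k2^{j-1}\binom dj .$$

(c) *There is an absolute constant $c>1$ such that $m(d,n)<\binom d{n-1}$ whenever $n<d\le cn$.*

(d) *There is an absolute constant $C$ such that $m(d,n)=\binom d{n-1}$ whenever $d\ge Cn$.*

Part (d) is proved in Section 6. We begin with some terminology. Since $\Delta_f$ depends only on $s=\operatorname{sgn}f\in\{-1,0,1\}^d$, we write
$$\Delta_s(u)=\sum_is_iu_i-\sum_{i:\,s_i=0}|u_i| .$$
Say that $u$ *detects* $s$ if $\Delta_s(u)>0$ or $\Delta_s(-u)>0$. Call $s$ *improvable* if some $u\in U$ detects it. A test set is then a set which detects all improvable sign vectors. Each lower bound below comes from a family of improvable sign vectors, no two of which are detected by the same $u\in U$. We write $t^+=\max(t,0)$, and $\Delta_T$ for $\Delta_s$ when $s$ is the indicator $1_T$ of a set $T$.

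*Proof of* (a). Let $r=\lfloor k/2\rfloor$, so that $\lfloor(d+n)/2\rfloor=n+r$. The factors in
$$\binom{n-1+j}{n-1}=\prod_{i=1}^j\Big(1+\frac{n-1}i\Big)$$
decrease and exceed $1$. Since $k+1\le2(r+1)$, the first inequality follows.

It remains to prove $m(d,n)\ge\binom{n+r}{n-1}$. For $r=0$ this is the bound $m(U)\ge n$. Appending a zero coordinate does not change $m(U)$, so we may assume that $d=n+2r$ with $r\ge1$. The construction uses the moment curve, as in Gale's treatment of cyclic polytopes [6].

The functionals $M_j(u)=\sum_iu_i\,i^j$, $0\le j\le2r$, are linearly independent. Hence, for $\varepsilon>0$,
$$U_\varepsilon=\{u:\ M_1(u)=\dots=M_{2r-1}(u)=0,\ M_0(u)=\varepsilon M_{2r}(u)\}$$
has dimension $n$. On this subspace
$$\Delta_T(u)=\varepsilon M_{2r}(u)-2\sum_{i\notin T}u_i^+.\tag{4}$$
Consider the sets $T$ of $r+1$ indices, no two of them consecutive. There are $\binom{d-r}{r+1}=\binom{n+r}{n-1}$ such sets.

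Each $1_T$ is improvable when $\varepsilon$ is small. To see this, insert one index between each two successive members of $T$. There is a unique $u\in U_\varepsilon$ supported on these $2r+1$ indices with $M_{2r}(u)=1$. As $\varepsilon\to0$, its entries tend to the coefficients of the divided difference at these indices. Those coefficients alternate strictly in sign and are positive on $T$. So (4) gives $\Delta_T(u)=\varepsilon$ for small $\varepsilon$.

Suppose that for arbitrarily small $\varepsilon$ some unit vector $u\in U_\varepsilon$ detects both $1_T$ and $1_{T'}$, where $T\ne T'$. Passing to a subsequence, we may fix $T$ and $T'$. By (4), either detection requires the sign of $u$ for which $M_{2r}(u)>0$. We may therefore assume that $\Delta_T(u)$ and $\Delta_{T'}(u)$ are both positive. A limit point as $\varepsilon\to0$ is a unit vector $u$ with
$$M_0(u)=\dots=M_{2r-1}(u)=0,\qquad M_{2r}(u)\ge0,\qquad u_i\le0\ \text{ for }i\notin R,$$
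where $R=T\cap T'$ has at most $r$ members. The polynomial
$$p(t)=t^{2(r-|R|)}\prod_{j\in R}(t-j)^2$$
is monic of degree $2r$. It vanishes on $R$ and is positive at the other indices. Since $\sum_iu_ip(i)=M_{2r}(u)\ge0$, the vector $u$ is supported on $R$. The vanishing moments now force $u=0$, a contradiction. Thus $m(U_\varepsilon)\ge\binom{n+r}{n-1}$ for small $\varepsilon$. ∎

*Proof of* (b). Partition $\{1,\dots,d-1\}$ into blocks $V_1,\dots,V_k$, each of size at least $\lfloor(d-1)/k\rfloor$. Let $U$ consist of the $u$ for which there is a $t\in\mathbb R$ with
$$\sum_{i\in V_j}u_i=t\quad(1\le j\le k),\qquad u_d=(k-\tfrac12)t .$$
Its dimension is $n$. If $T$ consists of one index from each block, then
$$\Delta_T(u)=kt-(k-\tfrac12)|t|-2\sum_{i\notin T,\ i<d}u_i^+ .$$
This equals $\frac12$ for the vector with $t=1$ that agrees with $1_T$ on the blocks. So $1_T$ is improvable. If $\Delta_T(u)>0$, then $t>0$ and the last sum is less than $t/4$. It follows that $T=\{i<d:u_i/t>1/2\}$. Hence no $u$ detects two of the $1_T$, which proves the lower bound.

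For $k=1$ the upper bound follows from [14, Proposition 5.7], which gives $m(n+1,n)=n$. Let $k\ge2$, let $U$ be arbitrary, and put $P=U^\perp\cap[-1,1]^d$. The number $\Delta_s(u)$ is the minimum of $\langle w,u\rangle$ over the $w\in[-1,1]^d$ that agree with $s$ on its support. By the separation theorem, $s$ is improvable if and only if no $w\in P$ agrees with $s$ on its support.

Call an improvable $s$ *minimal* if it ceases to be improvable when any one nonzero entry is replaced by $0$. Such replacements never increase $\Delta_s$. It is therefore enough to detect the minimal sign vectors, and $m(U)$ is at most half their number.

Let $s$ be minimal, with support $T$. For each $j\in T$ there is a $w^j\in P$ with
$$w^j_i=s_i\quad(i\in T\setminus\{j\}),\qquad w^j_j=(1-\delta_j)s_j,\quad0<\delta_j\le2 .\tag{5}$$
If $|T|>k=\dim U^\perp$, there is a nontrivial relation $\sum_jc_jw^j=0$. Its $i$th coordinate gives $c_i\delta_i=\sum_jc_j$ for each $i\in T$. Thus $\sum_jc_j\ne0$ and $\sum_{i\in T}1/\delta_i=1$. This forces $|T|\le2\le k$, a contradiction. So minimal sign vectors have between $1$ and $k$ nonzero entries, and the upper bound follows. ∎

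*Proof of* (c). It suffices to prove the inequality when $d/k$ exceeds a large absolute constant. Note that $\binom d{n-1}=\binom d{k+1}$. For $k=1,2$ the claim follows from (b), so let $k\ge3$.

If some $n$ of the $a_i$ are dependent, then $U$ has fewer than $\binom d{n-1}$ elementary lines, and we are done. Otherwise every nonzero $w\in U^\perp$ has at least $n+1$ nonzero entries, and so at most $k-1$ zeros. Hence at most $k-1$ coordinates are constant along any edge of $P$.

The polytope $P$ has dimension $k$ and at most $2d$ facets. By McMullen's upper bound theorem [11], it has no more edges than the dual of a cyclic $k$-polytope with $2d$ vertices. That number is at most $k\binom{2d}h$, where $h=\lfloor k/2\rfloor$.

Let $s$ be minimal, and suppose that its support $T$ contains distinct indices $i,j$. The face
$$\{w\in P:\ w_l=s_l\text{ for all }l\in T\setminus\{i,j\}\}$$
contains the distinct points $w^i,w^j$ of (5), and so it contains an edge. Thus $s$ is determined by an edge, a subset of the coordinates constant on that edge, and two signed indices. Allowing also for supports of size one, we obtain
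$$m(U)\le2d+k\binom{2d}h2^{k-1}(2d)^2\le A^k(d/k)^{h+2}$$
with an absolute constant $A$. On the other hand, $\binom d{k+1}\ge(d/2k)^{k+1}$. Since $(k+1)-(h+2)\ge k/4$ for $k\ge3$, the claim follows. ∎

*Remark.* The exponent $1/2$ in (a) cannot be increased, because $m(n+1,n)=n$.

## 6. Random Subspaces of $l_1^d$

Theorem 5.1(d) follows from a stronger statement: for a typical subspace, no test set is smaller than the set of elementary directions.

**Theorem 6.1.** *There are absolute constants $C,\beta>0$ with the following property. If $d\ge Cn$ and $U$ is spanned by $n$ independent standard Gaussian vectors in $\mathbb R^d$, then $m(U)=\binom d{n-1}$ with probability at least $1-7e^{-\beta d/16}>0$.*

For each set $Z$ of $n-1$ indices, we shall find an improvable sign vector that is detected only by vectors which almost vanish on $Z$. To do so we must place a signed sum of the remaining $a_i$ in a very thin set. Since there are many sets $Z$, the probability of failure must be very small. Two lemmas provide this. They follow Lueker's idea [9] of tracking the set of attainable targets as summands are added one at a time. Multidimensional subset sums were treated by a second moment method in [2], with bounds that do not suffice here.

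Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and $\phi$ its density. Let $g,g'$ be independent with law $\gamma$. Let $\Phi$ be the standard normal distribution function on $\mathbb R$, and put $\lambda(A)=\Phi^{-1}(\gamma(A))$. We use two classical results.

(I) *Gaussian isoperimetry* [3]. If the Borel sets $A_1,A_2$ have positive measure and are at distance at least $r>0$, then $\lambda(A_1)+r\le-\lambda(A_2)$.

(II) *Hypercontractivity* [13]. The operator $Q\psi(x)=\mathbb E\,\psi(\frac12x+\frac{\sqrt3}2g)$ satisfies $\|Q\psi\|_{L^2(\gamma)}\le\|\psi\|_{L^{5/4}(\gamma)}$.

We also use the concavity of $\Phi'\circ\Phi^{-1}$ and the standard estimates, valid for $t\ge0$,
$$\frac{\Phi'(t)}{1+t}\le\Phi(-t)\le e^{-t^2/2},\qquad\mathbb P(|g|^2>t)\le2^{n/2}e^{-t/4}.\tag{6}$$

**Lemma 6.2.** *Let $\alpha=1/6000$ and $0<\sigma\le n^{-1/2}$. If $A$ is a Borel set with $|\lambda(A)|\le1/\sigma$, then with probability at least $\alpha$,*
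$$\lambda\big(A\cup(A+\sigma g)\big)\ge\lambda(A)+\alpha\sigma .$$

*Proof.* Put $t=\lambda(A)$, and define
$$\omega(x,y)=\min(\phi(x),\phi(y))\,|1_A(x)-1_A(y)|,\qquad\psi(v)=\int\omega(x,x+\sigma v)\,dx .$$
Then $0\le\psi\le1$. For any $x$ and $0<\tau\le\sigma$, at least one of the two ratios $\phi(x\pm\tau g)/\phi(x)$ is at least $e^{-\tau^2|g|^2/2}$. By symmetry and Jensen's inequality,
$$\mathbb E\min\Big(1,\frac{\phi(x+\tau g)}{\phi(x)}\Big)\ge\tfrac12e^{-1/2}>0.3 .\tag{7}$$

We first show that
$$\mathbb E\psi(g)\ge\sigma\Phi'(t)/80.\tag{8}$$
This is a conductance estimate for the Metropolis random walk, and we use the known argument; see Andrieu, Lee, Power and Wang [1]. Let $\rho(x)=\mathbb E\,\omega(x,x+\sigma g)/\phi(x)$, so that $\mathbb E\psi(g)=\int\rho\,d\gamma$. Let $p_x$ be the density of $x+\sigma g$.

Suppose that $|x-x'|\le\sigma/4$ and that exactly one of $x,x'$ lies in $A$. Label them so that $\phi(x)\ge\phi(x')$. The total variation distance between $p_x$ and $p_{x'}$ is at most $1/(4\sqrt{2\pi})<0.1$. Hence (7) gives
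$$\rho(x)+\rho(x')\ge\int\min(p_x(y),p_{x'}(y))\min\Big(1,\frac{\phi(y)}{\phi(x)}\Big)dy>0.2 .$$
So the sets $A_1=\{x\in A:\rho(x)\le0.1\}$ and $A_2=\{x\notin A:\rho(x)\le0.1\}$ are at distance at least $\sigma/4$.

Put $A_3=\{\rho>0.1\}$ and $p=\Phi(-|t|)$. If $\gamma(A_3)\ge p/2$, then $\gamma(A_3)\ge\sigma\Phi'(t)/4$, by (6) and $1+|t|\le2/\sigma$. Otherwise $A_1$ and $A_2$ both have measure at least $p/2$. By (I), the interval $[\lambda(A_1),-\lambda(A_2)]$ then has length at least $\sigma/4$. On this interval $\Phi'\ge\Phi'(\Phi^{-1}(p/2))\ge\Phi'(t)/2$, and the integral of $\Phi'$ over it is $\gamma(A_3)$. In both cases $\gamma(A_3)\ge\sigma\Phi'(t)/8$, and (8) follows.

Next we show that $\psi(g)$ is at least half its mean with a fixed positive probability. Given $x$ and $v$, let
$$y=x+\sigma v,\qquad z_0=\tfrac12(x+y),\qquad z=z_0+\tfrac{\sqrt3}2\sigma g'.$$
Log-concavity gives $\phi(z_0)\ge\min(\phi(x),\phi(y))$. Therefore
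$$\omega(x,z)+\omega(z,y)\ge\min\Big(1,\frac{\phi(z)}{\phi(z_0)}\Big)\,\omega(x,y).$$
Take expectations in $g'$, apply (7), and integrate in $x$. The result is $2Q\psi(v)\ge0.3\,\psi(v)$. By (II) and Hölder's inequality, with norms taken with respect to $\gamma$,
$$\|\psi\|_2\le7\|\psi\|_{5/4}\le7\|\psi\|_1^{3/5}\|\psi\|_2^{2/5}.$$
Thus $\|\psi\|_2\le26\|\psi\|_1$. The Paley–Zygmund inequality and (8) show that $\psi(g)\ge\sigma\Phi'(t)/160$ with probability at least $1/2704$.

Finally,
$$\psi(v)\le\gamma((A+\sigma v)\setminus A)+\gamma((A-\sigma v)\setminus A).$$
By symmetry, $\gamma((A+\sigma g)\setminus A)\ge\sigma\Phi'(t)/320$ with probability at least $1/5408$. This suffices, because $\sigma|t|\le1$ implies
$$\Phi(t+\alpha\sigma)-\Phi(t)\le e\,\alpha\sigma\Phi'(t)<\sigma\Phi'(t)/320.\qquad∎$$

**Lemma 6.3.** *There is an absolute constant $\beta\in(0,1/8]$ with the following property. Let $n\le\beta N$, put $L=\lceil N/2\rceil$, and let $K\subset\mathbb R^n$ be a Borel set with $\gamma(K/\sqrt L)\ge e^{-\beta N}$. Let $g_1,\dots,g_N$ be independent with law $\gamma$. Then, with probability at least $1-e^{-\beta N}$, there are signs $s_j=\pm1$ such that $\sum s_jg_j\in K$.*

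*Proof.* Put $M=N-L$, $\sigma=2/\sqrt L$ and $\theta=\alpha^2\sqrt N/6$. Then $N/3\le M\le L$, $\sigma\le n^{-1/2}$ and $\theta\le1/\sigma$. Define
$$A_0=K/\sqrt L,\qquad A_j=A_{j-1}\cup(A_{j-1}+\sigma g_j)\quad(1\le j\le M).$$
If $\beta\le\alpha^4/72$, then $\lambda(A_0)\ge-\theta$ by (6).

Call step $j$ successful if $\lambda(A_{j-1})\ge\theta$ or $\lambda(A_j)\ge\lambda(A_{j-1})+\alpha\sigma$. By Lemma 6.2, each step is successful with conditional probability at least $\alpha$, given the earlier steps. By Chernoff's bound there are at least $\alpha M/2$ successes, except with probability at most $e^{-\alpha M/8}$. Since $\alpha^2\sigma M/2\ge2\theta$, that many successes imply $\lambda(A_M)\ge\theta$. In that case $\gamma(A_M^c)\le e^{-\theta^2/2}$.

Let $b=L^{-1/2}\sum_{j\le M}g_j$ and $x=L^{-1/2}\sum_{j>M}g_j$. By (6), $|b|^2\le\theta^2/4$ except with probability at most $2^{n/2}e^{-\theta^2/16}$. The vector $x$ has law $\gamma$ and is independent of $g_1,\dots,g_M$. Condition on values of $g_1,\dots,g_M$ outside the two exceptional events. The Cauchy–Schwarz inequality gives
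$$\mathbb P(x+b\notin A_M)=\int_{A_M^c}e^{\langle y,b\rangle-|b|^2/2}\,d\gamma(y)\le e^{|b|^2/2}\gamma(A_M^c)^{1/2}\le e^{-\theta^2/8}.$$

If $x+b\in A_M$, then $x+b-\sigma\sum_{j\in I}g_j\in A_0$ for some $I\subset\{1,\dots,M\}$. This says that $\sum_{j\le N}g_j-2\sum_{j\in I}g_j\in K$, as required. The total probability of failure is at most
$$e^{-\alpha N/24}+2^{\beta N/2}e^{-\theta^2/16}+e^{-\theta^2/8}.$$
Here $\theta^2$ is a fixed multiple of $N$, and $N\ge1/\beta$. So the sum is at most $e^{-\beta N}$ if $\beta$ is a sufficiently small absolute constant. ∎

*Proof of Theorem 6.1.* Use the given Gaussian vectors as the basis of $U$. Then $a_1,\dots,a_d$ are independent with law $\gamma$. Take $\beta$ from Lemma 6.3 and put $\eta=e^{-\beta d/8}$. Choose $C\ge2/\beta$ so large that $d\ge Cn$ implies
$$d\binom d{n-1}\le\eta^{-1/2},\qquad\Big(\frac n{100d}\Big)^{n/2}\ge\eta,\qquad2^{n/2}e^{-d/4}\le\eta,\qquad7\eta^{1/2}<1.$$

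Let $Z$ range over the sets of $n-1$ indices. Let $\xi_Z$ be a unit normal to $\{a_i:i\in Z\}$, chosen as a measurable function of these vectors. Let $V_Z$ be the $(n-1)$-dimensional volume of the parallelepiped they span. Consider the following conditions.

(i) $|\langle a_j,\xi_Z\rangle|\ge4\eta$ for all $Z$ and all $j\notin Z$.

(ii) $V_Z\ge\eta\,(n/4e)^{n/2}$ for all $Z$.

(iii) $|a_i|^2\le d$ for all $i$.

Each inner product in (i) is standard normal, so (i) fails with probability at most $4\eta^{1/2}$. By Gram–Schmidt, $V_Z$ is a product of independent variables $\chi_2,\dots,\chi_n$, where $\chi_j$ is the length of a standard Gaussian vector in $\mathbb R^j$. Since $\mathbb E\chi_j^{-1}\le2/\sqrt j$ for $j\ge2$, we have $\mathbb EV_Z^{-1}\le(4e/n)^{n/2}$. By Markov's inequality, (ii) fails with probability at most $\eta^{1/2}$. By (6), the same bound holds for (iii).

Define the thin parallelepiped
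$$K_Z=\Big\{\sum_{i\in Z}t_ia_i+h\xi_Z:\ |t_i|\le\tfrac12,\ 0<h\le\eta\Big\}.$$
Fix $Z$, and condition on vectors $a_i$, $i\in Z$, that satisfy their own inequalities in (ii) and (iii). The set $K_Z$ has volume $\eta V_Z$. The mean of $|y|^2$ over it is
$$\tfrac1{12}\sum_{i\in Z}|a_i|^2+\tfrac13\eta^2\le nd/12 .$$
Put $N=d-n+1\ge d/2$ and $L=\lceil N/2\rceil$, so that $d/4\le L\le d$ and $n\le\beta N$. Jensen's inequality gives
$$\gamma(K_Z/\sqrt L)\ge\eta V_Z(2\pi d)^{-n/2}e^{-n/6}\ge\eta^2\Big(\frac n{100d}\Big)^{n/2}\ge\eta^3\ge e^{-\beta N}.$$
Lemma 6.3 therefore applies to the $N$ vectors $a_i$, $i\notin Z$, with failure probability at most $e^{-\beta N}\le\eta$. Summing over $Z$, we find that with probability at least $1-7\eta^{1/2}$ condition (i) holds together with the following.

(iv) For every $Z$ there is a sign vector $s^Z$, with zero set exactly $Z$, such that $\sum_is^Z_ia_i\in K_Z$.

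Assume (i) and (iv). For each $Z$, with the corresponding numbers $t_i$ and $h$, we have
$$\Delta_{s^Z}(u_\xi)=h\langle\xi_Z,\xi\rangle+\sum_{i\in Z}\big(t_i\langle a_i,\xi\rangle-|\langle a_i,\xi\rangle|\big).$$
At $\xi=\xi_Z$ this equals $h>0$, so $s^Z$ is improvable. Also, if $u_\xi$ detects $s^Z$, then
$$\sum_{i\in Z}|\langle a_i,\xi\rangle|<2\eta|\xi|.\tag{9}$$

Suppose that $u_\xi$ detects both $s^Z$ and $s^{Z'}$, where $Z\ne Z'$. Choose a set $Y\subset Z\cup Z'$ of $n$ indices. Expanding $\xi$ in the basis dual to $\{a_j:j\in Y\}$ gives
$$\xi=\sum_{j\in Y}\frac{\langle a_j,\xi\rangle}{\langle a_j,\xi_{Y\setminus\{j\}}\rangle}\,\xi_{Y\setminus\{j\}} .$$
By (i) and (9),
$$|\xi|\le\frac1{4\eta}\sum_{j\in Y}|\langle a_j,\xi\rangle|<|\xi|,$$
which is impossible. Hence a test set needs a separate member for each of the $\binom d{n-1}$ sets $Z$. Proposition 4.2 gives the opposite inequality. ∎

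*Remark.* The constant $C$ produced by this proof is very large. By Theorem 5.1(c) it cannot be taken arbitrarily close to $1$. We have not determined its best value, nor the exact value of $m(d,n)$ for $n+2\le d<Cn$.
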